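# Stitch: Recovering a Secret Spherical Encoding from Overlapping Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-series models are trained on overlapping windows, so an encoder that protects one window at a time encodes each confidential value many times. Decoy protects a window of length $T$ by secret whitening, secret rotation, and projection onto the unit sphere. Under ideal encoding, each released vector is uniformly distributed, whatever the key. We ask how much of the key survives the overlap, and make the following contributions: *(i)* we introduce Stitch, a linear-algebra attack that recovers the whitening and rotation exactly, up to one sign, from $T+4$ consecutive encoded windows and no plaintext, for every $T\ge7$; *(ii)* we prove that this number is optimal for an unrestricted key, and that at any stride $s\le T-2$ exactly $s^2+1$ of the key's $T^2$ parameters remain hidden; *(iii)* we extend exact recovery to centering that differs between windows, and give an approximate attack for fitted and learned encoders. The core of Stitch is to work with the linear dependencies among the encoded windows. At stride one, this reduces recovery of the discarded radii to finding a single $3\times3$ matrix. For the 32-step windows used to evaluate Decoy, 36 ideal encodings leave one bit of the key secret.

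## 1 Introduction

A building operator who outsources a load-forecasting model may want to keep its meter readings confidential. To form training records, it slides a window along the readings and encodes each window locally. With 32-step windows and stride one, a typical reading enters 32 records. The provider does not know the reading, but it knows that those records agree on it.

Decoy, proposed by Segalini et al. [1], is designed for this kind of outsourcing. It makes each target window approximately standard Gaussian, rotates it secretly, and discards its length. These steps remove the variance directions and non-Gaussian shapes that earlier attacks use. Under ideal encoding, its authors prove that no attack has a smaller worst-case error than guessing the mean. Their analysis constrains the distribution of each record separately, while their experiments use windows with stride one.

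This raises a question: *how much of the key remains secret when the records overlap?*

Radius removal is what makes the question difficult. Two consecutive encodings describe almost the same values, but each has been divided by its own unknown length. The lengths would determine the key through linear equations, and the key would determine the ratios of the lengths. The provider starts with neither.

We introduce Stitch, which finds the ratios first. Linear dependencies among encoded windows are unaffected by the key and respond to the lengths by a diagonal scaling. Overlap forces two such spaces of dependencies to share a plane once this scaling is undone. Finding the plane is an instance of the eight-point problem from computer vision, and its number of unknowns does not depend on the window length.

Our **contributions** are as follows:

- **Exact key recovery.** At stride one and for $T\ge7$, Stitch recovers the key up to sign from $T+4$ consecutive encodings. It does not need to know the target distribution. The corresponding direct linear method needs quadratically many windows.
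- **Sharp limits.** For every stride $s\le T-2$, we identify the remaining ambiguity and reach it from $T+O(s^2)$ overlapping pairs. When $T\ge s^2+3s+3$, the threshold for an unrestricted key is exactly $T+s+2$ pairs.
- **Centering and imperfect encoders.** We recover the key under secret linear centering that varies from window to window. For an arbitrary encoder, we bound the error of a plaintext-free attack by the error of linear decoders trained on all the plaintexts, divided by an observable spectral gap.

These results are consistent with the theorem of [1]. We show that the one remaining sign can account for its entire lower bound. Our work is theoretical, and the exact results assume exact arithmetic.

## 2 Related Work

Table 1 compares the closest methods.

**Table 1: Methods for undoing a secret linear map.**

| Method | No plaintext or reference data | Unknown radii | Overlapping pairs at stride one |
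|---|:-:|:-:|:-:|
| Known-input and PCA attacks [2, 3] | ✗ | ✗ | not applicable |
| Blind symbol estimation [7, 8] | ✓ | ✗ | $O(T)$ |
| Linear two-view estimation [10, 11] | ✓ | ✓ | $(T^2+3T-2)/2$ |
| **Stitch** | ✓ | ✓ | $T+3$ |

The third count is our own. It is the number of independent equations required when that method is applied directly to the encodings.

**Attacks on secret transformations.** Known-input and PCA attacks break distance-preserving perturbation using original records or reference samples [2, 3]. ICA attacks use independent non-Gaussian components [4]. For time series, Zhu et al. [5] attack aggregated data by source separation, and Zhang et al. [6] reconstruct series from matrix profiles. Segalini et al. [1] invert Decoy empirically when original targets leak. *These works do not recover the key from spherical encodings alone.*

**Blind signal recovery.** Liu and Xu [7] and van der Veen et al. [8] recover a sequence from the row span of its shifted copies. Our third stage is a form of their idea. Blind gain calibration allows unknown scalings, given a known subspace or a sparsity model [9]. *In our setting, both the subspace and the scale of every observation are unknown.*

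**Multi-view geometry.** The eight-point algorithm finds a bilinear relation between two camera images [10]. Grassmann tensors extend such relations to higher dimensions and more views [11]. Agarwal et al. [12] characterize point sets that have a common projection of one dimension less, which is the geometry of stride one. Ottaviani and Thomas [13] use Gale duality [14] for a related question about planar images. Carlsson and Weinshall [15] use another duality to exchange points and cameras. We borrow the multilinear relations and the duality from this literature. *To our knowledge, the reduction to a problem of size independent of $T$, its validity for overlapping samples, and the resulting sharp threshold are new.*

## 3 Risk from Overlapping Windows

### 3.1 Windowed Setting and Threat Model

Statistical Decoy centers a target window and reshapes its coordinates. It then subtracts the mean, whitens with a covariance matrix $\Sigma$, applies an orthogonal matrix $Q$, and normalizes. Let $W\in\mathbb R^T$ be the vector after mean subtraction. The provider receives

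$$
Z=\frac{AW}{r},\qquad A=Q\Sigma^{-1/2},\qquad r=\|AW\|_2 .
$$

We call $A$ the *key*. By polar decomposition, every invertible matrix has this form, and $A$ determines $Q$ and $\Sigma$. We call the key *standardized* if $\Sigma$ has unit diagonal, as it does after exact Gaussian reshaping. Equivalently, the rows of $A^{-1}$ have unit length.

Windows start every $s$ steps, so neighbors share $c=T-s$ values. Let $E$ select the last $c$ coordinates of a window and $E'$ the first $c$. An *overlapping pair* is a pair $(W,W')$ with $EW=E'W'$.

The provider is passive. It observes encodings $(Z_i,Z_i')$ of $m$ overlapping pairs, with unknown radii $r_i,r_i'$. The pairs come from one run of $m+1$ consecutive windows, or from runs in several recordings, listed in time order within each run. The provider knows which windows are neighbors. Shuffling does not generally conceal this, because the shared input windows overlap in the clear.

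**Assumption 1 (Consistent windows).** *The stages before whitening assign the same value $u_t$ to step $t$ in every window that contains it. The values $u_t$ have a joint density.*

This covers the ideal encoder for a stationary series when centering is omitted or acts on each step separately. In particular, it covers any nondegenerate stationary Gaussian series passed through a strictly increasing function. It requires no independence between values. Sections 5.4 and 5.5 treat encoders that violate it, including the implementation in [1].

### 3.2 Keys That Overlap Cannot Distinguish

Let $\mathcal S$ be the space of matrices $S$ for which $(SW,SW')$ overlaps whenever $(W,W')$ does. Let $D_\theta=\operatorname{diag}(\theta,\theta^2,\ldots,\theta^T)$.

**Definition 1 (Equivalent keys).** A key $\widetilde A$ is *equivalent* to $A$ if $\widetilde A^{-1}=SD_\theta A^{-1}$ for some invertible $S\in\mathcal S$ and some $\theta>0$.

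**Proposition 1 (Unavoidable ambiguity).** *Let $1\le s<T$.*

1. *The space $\mathcal S$ has dimension $s^2$. For $s=1$, it consists of the scalar matrices.*
2. *For $\theta\ne0$, a matrix $D$ satisfies $EDW=\theta^sE'DW'$ on all overlapping pairs exactly when $D\in\mathcal SD_\theta$.*
3. *Every key equivalent to $A$ produces the observed encodings from some series.*

*Proof.* Let $d_t$ be row $t$ of $S$. Membership in $\mathcal S$ means that, for each $t\le c$, the last $s$ entries of $d_t$ vanish and $d_{t+s}$ is $d_t$ shifted right by $s$. Write $T=qs+j$ with $0\le j<s$. Rows $1,\ldots,j$ are shifted $q$ times and have $j$ free entries each. Rows $j+1,\ldots,s$ are shifted $q-1$ times and have $s+j$ free entries each. The dimension is $j^2+(s-j)(s+j)=s^2$. Also, $I\in\mathcal S$.

The map $(W,W')\mapsto(D_\theta W,\theta^sD_\theta W')$ is a bijection on overlapping pairs, which gives the second claim.

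For the third, replace window $i$ of a run by $\theta^{si}SD_\theta W_i$. These windows overlap, and $\widetilde A$ gives them the original encodings. ∎

The keys equivalent to $A$ thus form a family with $s^2+1$ parameters. At stride one, they change the series to $u_t\mapsto\mu\theta^tu_t$. If both keys are standardized, they differ only by a sign.

## 4 Stitch

### 4.1 Attack Overview

Suppose the provider knew the ratios $\rho_i=r_i'/r_i$. The matrix $B=A^{-1}$ would then satisfy the linear equations $EBZ_i=\rho_iE'BZ_i'$. Stitch computes the ratios up to a common factor and solves these equations. Table 2 lists its stages.

**Table 2: Stages of Stitch.**

| Stage | Computation | Output |
|---|---|---|
| 1. Reduction | Two null spaces or quotients | $a_i,b_i\in\mathbb R^{s+2}$ |
| 2. Radius recovery | Linear system in $(s+2)^2$ unknowns | Ratios $\widehat\rho_i$ |
| 3. Key recovery | Linear system in $T^2$ unknowns | Inverse key $B$ |
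| 4. Stitching | One rescaling per window | A series for each run |

Let $1\le s\le T-2$. We call the stride *short* if $T\ge s^2+3s+3$ and *long* otherwise. The attack uses

$$
m_0=\begin{cases}T+s+2&\text{for a short stride,}\\ T+(s+2)^2+2&\text{for a long stride}\end{cases}
$$

overlapping pairs. For $T=32$, strides one to four are short and need 35 to 38 pairs.

### 4.2 Attack Design

**Reduction.** For a short stride, compute a basis of the linear dependencies among $Z_1,\ldots,Z_{m_0}$. Arrange it as the columns of an $m_0\times(s+2)$ matrix, and let $a_i$ be row $i$. These rows are the Gale transform of the encodings. Obtain $b_i$ from the $Z_i'$ in the same way.

For a long stride, use the first $c-2$ pairs as *anchors*, skip $\lceil T/s\rceil$ pairs, and retain the next $(s+2)^2-1$. Renumber the retained pairs from one. Let $a_i$ be $Z_i$ modulo the span of the anchors' left encodings, in any basis of the quotient. Define $b_i$ using the right encodings.

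**Radius recovery.** Find a nonzero bilinear form $F$ with $F(a_i,b_i)=0$ for all $i$. Set $q_1=1$ and

$$
q_i=-\frac{F(a_1,b_i)}{F(a_i,b_1)}\qquad(i>1). \tag{1}
$$

Use $\widehat\rho_i=q_i$ for a short stride and $\widehat\rho_i=1/q_i$ for a long stride.

**Key recovery.** Choose a random solution $B$ of

$$
EBZ_i=\widehat\rho_i\,E'BZ_i'\qquad\text{for all } i. \tag{2}
$$

If $s=1$ and the key is standardized, scale each row of $B$ to unit length.

**Stitching.** Apply $B$ to every encoding in a run. Rescale each result so that it agrees with its predecessor on their overlap.

The first two stages take $O((T+s^2)^3)$ arithmetic operations, and the whole attack is polynomial in $T$.

## 5 Privacy Analysis

We first prove that Stitch removes all ambiguity other than that of Proposition 1. We then show that fewer pairs do not suffice and quantify the reconstruction error. The last two subsections relax Assumption 1.

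### 5.1 Key Recovery at the Threshold

Let $H$ be the $m\times(T+s)$ matrix whose row $i$ lists the values covered by pair $i$. Let $K$ be its left kernel. Let $K_0$ and $K_1$ be the left kernels of its first and last $T$ columns, so $K=K_0\cap K_1$.

Neighboring rows of $H$ share entries, so arguments for independent samples do not apply. Two lemmas supply the required ranks. The first is a form of the classical Casoratian criterion [16], and the second is the main technical step. They are proved in Appendices A and B.

**Lemma 1 (Shifted samples).** *Consider $N$ polynomials in finitely many terms of a sequence of real vectors. For almost every sequence, any linear combination that vanishes at $N$ specified consecutive shifts is the zero polynomial.*

**Lemma 2 (General position).** *Under Assumption 1, the following hold with probability one.*

1. *Every square submatrix of $H$ is invertible.*
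2. *If the stride is short and $m=T+s+2$, the entrywise products of vectors in $K_0$ with vectors in $K_1$ span a space of dimension $(s+2)^2-1$.*

It suffices to prove such rank statements for one run. Each asks that certain rational functions of the data not vanish identically. Several runs specialize to one when we identify the last window of each with the first window of the next.

**Theorem 1 (Exact key recovery).** *Let $1\le s\le T-2$ and suppose Assumption 1 holds. With probability one, simultaneously for all invertible $A$, Stitch returns the inverse of a key equivalent to $A$ from $m_0$ overlapping pairs. In particular, if $s=1$, $T\ge7$, and the key is standardized, then $T+4$ consecutive encodings give $B=\pm A^{-1}$.*

*Proof.* We first show that the reduction produces

$$
a_i=\alpha_iG\kappa_i,\qquad b_i=\beta_iG'\lambda_i, \tag{3}
$$

where $G,G'$ are invertible and the vectors $\kappa_i,\lambda_i\in\mathbb R^{s+2}$ have three properties:

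- (a) $\kappa_i$ and $\lambda_i$ have the same first two coordinates $p_i\in\mathbb R^2$;
- (b) any two of the $p_i$ are linearly independent;
- (c) the matrices $\kappa_i\lambda_i^\top$ span a space of dimension $(s+2)^2-1$.

*Short strides.* By Lemma 2, $\dim K=2$ and $\dim K_0=\dim K_1=s+2$. Extend one basis of $K$ to bases of $K_0$ and $K_1$. Let $\kappa_i$ and $\lambda_i$ be the rows of the two basis matrices, so (a) holds.

A relation $\sum_ix_iZ_i=0$ is equivalent to $\sum_i(x_i/r_i)W_i=0$. The dependencies among the $Z_i$ therefore form the space $\operatorname{diag}(r_i)K_0$. Likewise, those among the $Z_i'$ form $\operatorname{diag}(r_i')K_1$. This gives (3) with $\alpha_i=r_i$ and $\beta_i=r_i'$.

If (b) failed, a nonzero vector of $K$ would vanish at two positions. Then $T+s$ rows of $H$ would be dependent, contrary to Lemma 2. Property (c) is the second part of that lemma.

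*Long strides.* Here $\lceil T/s\rceil\le s+5$, so $m_0$ pairs suffice for the reduction. Write a pair as $W=(x,w)$ and $W'=(w,x')$, with overlap $w\in\mathbb R^c$. The anchors' overlaps are independent by Lemma 2. Choose a surjection $P:\mathbb R^c\to\mathbb R^2$ whose kernel they span. Choose linear maps $\Lambda,\Lambda'$ that send each anchor's $w$ to its $x$ and $x'$, respectively. Then

$$
\kappa=(Pw,\;x-\Lambda w),\qquad \lambda=(Pw,\;x'-\Lambda'w)
$$

are coordinates on the two quotients. This gives (3) and (a), with $\alpha_i=1/r_i$ and $\beta_i=1/r_i'$. Property (b) holds because any $c$ overlaps are independent.

For (c), fix the anchors. The retained pairs share no values with them. The entries of $Pw$, $x-\Lambda w$, and $x'-\Lambda'w$ are $2s+2$ independent linear forms. The entries of $\kappa\lambda^\top$ thus consist of $(s+2)^2-1$ independent polynomials, one of which occurs twice. Apply Lemma 1 to these polynomials, treating each block of $s$ values as one term of the sequence.

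*Radii.* By (c), the form $F$ is unique up to scale. By (a), it must be the determinant of the shared coordinates:

$$
F(a_i,b_j)=\omega\,\alpha_i\beta_j\det(p_i,p_j),\qquad\omega\ne0 .
$$

By (b) and antisymmetry, Eq. (1) gives $q_i=(\beta_i/\alpha_i)/(\beta_1/\alpha_1)$. In both cases, $\widehat\rho_i=\rho_i/\rho_1$.

*Key.* Set $D=BA$ and choose $\theta>0$ with $\theta^s=1/\rho_1$. Eq. (2) becomes $EDW_i=\theta^sE'DW_i'$. It involves at least $T+s$ pairs in both cases, and these span all overlapping pairs by Lemma 2. By Proposition 1, its solution space is $\mathcal SD_\theta A^{-1}$. This space contains an invertible matrix, so almost every element is invertible.

For $s=1$, we obtain $B=\mu D_\theta A^{-1}$ with $\mu\ne0$. If the rows of $A^{-1}$ have unit length, normalizing the rows of $B$ gives $\operatorname{sign}(\mu)A^{-1}$. ∎

The exceptional event depends only on the series. The theorem therefore also covers a whitening matrix fitted to the attacked windows.

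### 5.2 Ambiguity below the Threshold

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds and $1\le s<T$. Let either $m\le T+s+1$, or $s=T-1$ with $m$ arbitrary. With probability one, for every invertible $A$, the observed encodings are also produced by a series and a key that is not equivalent to $A$.*

*Proof.* Suppose the pairs lie in $J$ runs. They involve $m+J$ windows and $ms+JT$ values. The map from the values and the key to the $m+J$ unit vectors is analytic where all windows are nonzero.

Multiplying the key on the left by an invertible matrix acts on the outputs by a diffeomorphism. The rank of the derivative is therefore independent of the key, and it is maximal for almost every series. At such a point, the constant rank theorem gives a manifold of explanations of dimension at least

$$
ms+JT+T^2-(m+J)(T-1)=T^2+J-m(c-1).
$$

Keys equivalent to $A$ have $s^2+1$ parameters. Near the true series all overlaps are nonzero, so a key and the encodings determine each run up to one scale. Nearby explanations with an equivalent key thus have dimension at most $s^2+1+J$.

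The difference between the two dimensions is $T^2-s^2-1-m(c-1)$. Under either hypothesis, $m(c-1)\le T^2-(s+1)^2$. The difference is therefore at least $2s>0$. ∎

For short strides, Theorems 1 and 2 place the threshold at exactly $T+s+2$ pairs. They also show that an overlap of two values is necessary and sufficient for exact recovery from finitely many windows.

**What prior knowledge can save.** Theorem 2 allows any invertible key, and a provider that knows more about $\Sigma$ may need fewer windows. At stride one, it can save at most four. With fewer than $T$ windows, a reflection fixing all the encodings changes $Q$ without changing the observations, $\Sigma$, or the plaintexts.

### 5.3 Reconstruction Error after Key Recovery

Radius removal is intended to discard one number per window. With overlap, it discards only one number per recording.

Below we use that the length $R$ of a standard Gaussian vector in $\mathbb R^d$ satisfies

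$$
(\mathbb ER)^2>d-\tfrac12,\qquad\text{so}\qquad\operatorname{Var}(R)<\tfrac12. \tag{4}
$$

For $d\ge2$, this follows from $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$ for $x>0$ [17].

**Corollary 1 (One remaining bit).** *Let $s=1$ and $T\ge7$. Suppose Assumption 1 holds, the key is standardized, and at least $T+3$ overlapping pairs are observed. Consider any fully windowed recording $u\sim\mathcal N(0,V)$ of length $L$, where $V$ is known and has unit diagonal. Up to one sign shared by all recordings, the provider reconstructs $u$ with mean squared error below $1/(2L)$ per value.*

*Proof.* Stitching gives a positive multiple of $\pm u$, with the sign of $B$. Write $u=RV^{1/2}\Theta$, where $\Theta$ is uniform on the sphere and independent of $R$. The provider can compute $\pm V^{1/2}\Theta$ and multiply it by $\mathbb ER$. With the correct sign, the expected total squared error is $\operatorname{Var}(R)\operatorname{tr}(V)/L<1/2$. ∎

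**What the worst-case bound still protects.** Take targets $y_t=\Phi(u_t)$, where $u$ is a nondegenerate stationary standard Gaussian series and $\Phi$ is the normal distribution function. These targets are uniform on $[0,1]$ and satisfy the ideal encoding assumption of [1]. Changing the sign of $u$ and of the key reflects every target about its mean and preserves the encodings. Any estimate then has error at least $\operatorname{Var}(y_t)$ per value on one of the two series. This is the full lower bound of [1].

However, $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz and $\operatorname{Var}(y_t)=1/12$. By Corollary 1, one of the provider's two candidates has error below $\operatorname{Var}(y_t)/L$. The evaluation in [1] already grants its PCA attack the better of two signs. Under that convention, the ideal encoder reveals nearly the whole series.

### 5.4 Key Recovery under Window-Level Centering

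The implementation in [1] centers a target window $Y_i$ using summary statistics of its whole input window. A time step can then receive a different residual in each window. When reshaping is affine, as it is for Gaussian residuals, the statistics act as a third view of the overlap.

Let $s=1$. Let $\varphi_i\in\mathbb R^h$ contain known polynomial statistics of input window $i$, such as a constant, means, variances, and slopes. For a fixed secret matrix $M$, the owner releases the direction of $Ae_i$, where

$$
e_i=Y_i-M\varphi_i,\qquad A=Q\Sigma^{-1/2}\Delta .
$$

Here $\Delta$ is a positive diagonal rescaling and $\Sigma$ has unit diagonal. With $\psi_i=(\varphi_i,\varphi_{i+1})$, the mismatch between neighbors is

$$
E'e_{i+1}-Ee_i=EM\varphi_i-E'M\varphi_{i+1}=:C\psi_i. \tag{5}
$$

**Theorem 3 (Window-level centering).** *Suppose the inputs and targets have a joint density, and the possible mismatches span at least three dimensions. With probability one, $2hT^2$ neighboring pairs determine a list of four matrices containing $Q\Sigma^{-1/2}$, using polynomially many arithmetic operations.*

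*Proof.* The provider computes all trilinear forms $\Xi$ with $\Xi(Z_i,Z_{i+1},\psi_i)=0$ on the observed pairs. The radii do not affect these equations. By Lemma 1, the solutions are exactly the forms for which $\Xi(Ae_i,Ae_{i+1},\psi_i)$ is the zero polynomial in the inputs and targets. Let $\mathcal F$ be the span of all the bilinear forms $\Xi(\cdot,\cdot,\psi_i)$. We claim that

$$
\mathcal F=\bigl\{(z,z')\mapsto\Omega(EA^{-1}z,\,E'A^{-1}z'):\ \Omega\text{ alternating on }\mathbb R^{T-1}\bigr\}. \tag{6}
$$

Fix the inputs and take the terms of degree two in the targets. They give $\Xi(AY,AY',\psi_i)=0$ for all $Y=(x,w)$ and $Y'=(w,x')$. The coefficients of $xw_j$, $w_jx'$, and $xx'$ must vanish, and the remaining form must be alternating in $w$. This proves one inclusion.

Conversely, Eq. (5) gives $\omega(Ee_i,E'e_{i+1},C\psi_i)=0$ identically for every alternating three-form $\omega$. By Lemma 1, three of the observed mismatches are independent. Take them as the first three vectors of a basis, with dual basis $\xi_1,\xi_2,\ldots$. Given $j\ne k$, choose $l\in\{1,2,3\}\setminus\{j,k\}$. Inserting basis vector $l$ into the last argument of $\xi_j\wedge\xi_k\wedge\xi_l$ yields $\xi_j\wedge\xi_k$. This proves (6).

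The provider now makes its own consistent pairs. It draws a Gaussian vector $z_i$, and then a Gaussian vector $z_i'$ in the subspace where $F(z_i,\cdot)=0$ for all $F\in\mathcal F$. By (6), $E'A^{-1}z_i'=t_iEA^{-1}z_i$ for some $t_i$, which is nonzero almost surely. Thus $(A^{-1}z_i,A^{-1}z_i'/t_i)$ is an overlapping pair with a density, and $T+1$ such pairs span all overlapping pairs.

For a fixed nonzero $F\in\mathcal F$, Eq. (1) applied to $(z_i,z_i')$ gives $q_i=t_i/t_1$ almost surely. Solving (2) with $\widehat\rho_i=1/q_i$ gives $B=\mu D_\theta A^{-1}$ as before, except that $\theta$ may be negative. Normalizing the rows removes $\Delta$, $|\mu|$, and $|\theta|$. The result is $\Sigma^{1/2}Q^\top$ up to a global sign and a sign that alternates between rows. ∎

### 5.5 Reconstruction from Fitted and Learned Encoders

Separately fitted quantile maps, neural encoders, and rounding all break exact identities. Approximate reconstruction can use a simpler consequence of stride one: the window that ends at a time step and the window that starts there share exactly one target value. We extract it by canonical correlation analysis [18], following the principle that a quantity predictable from two views lies near their leading canonical directions [19].

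Collect $n$ such pairs of windows. Let $y\in\mathbb R^n$ contain their shared values, centered and scaled to unit length. The provider chooses features of each window, such as the coordinates of $(Z_i,\varphi_i)$. Let $P_0$ and $P_1$ project onto the spans of the centered feature columns of the earlier and later windows. The attack outputs a leading unit eigenvector $\widehat y$ of $P_0+P_1$. Define

$$
\varepsilon=\tfrac12\bigl(\|y-P_0y\|_2^2+\|y-P_1y\|_2^2\bigr).
$$

This is the average normalized error of the two least-squares decoders fitted with *every* plaintext available.

**Proposition 2 (Arbitrary encoders).** *If the second canonical correlation of the two feature sets is $\sigma_2<1$, then*

$$
1-\langle\widehat y,y\rangle^2\le\frac{2\varepsilon}{1-\sigma_2}.
$$

*Proof.* The largest eigenvalue of $P_0+P_1$ is at most $2$, and the others are at most $1+\sigma_2$. Hence

$$
2-2\varepsilon=y^\top(P_0+P_1)y\le2-(1-\sigma_2)\bigl(1-\langle\widehat y,y\rangle^2\bigr).\qquad∎
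$$

The provider can compute $\sigma_2$. The bound is weak when $\sigma_2$ is near one, for example when the two feature sets share a second signal. We next show that, for Gaussian data, radius removal does not close this gap.

Let the inputs and targets be jointly Gaussian, stationary, ergodic, and centered. Let $\varphi_i$ consist of linear statistics, with $(Y_i,\varphi_i)$ nondegenerate. Suppose $v_i=A(Y_i-M\varphi_i)$ is standard Gaussian and $Z_i=v_i/\|v_i\|_2$. Let $\sigma_*<1$ be the second canonical correlation between the unencoded vectors $(Y_0,\varphi_0)$ and $(Y_{T-1},\varphi_{T-1})$. Let $\gamma$ be the smallest eigenvalue of $\operatorname{Cov}(v_i\mid\varphi_i)$. Least-squares centering gives $\gamma=1$.

**Theorem 4 (Approximate reconstruction).** *With features $(Z_i,\varphi_i)$, almost surely,*

$$
\limsup_{n\to\infty}\bigl(1-\langle\widehat y,y\rangle^2\bigr)\le\frac{2}{(2T-1)\,\gamma\,(1-\sigma_*)}.
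$$

*The same holds for fitted encodings whose average squared distance from the $Z_i$ tends to zero.*

*Proof.* Empirical covariances converge by ergodicity, and the stated perturbation does not change their limits. It suffices to bound the population values of $\varepsilon$ and $\sigma_2$.

Put $R=\|v\|_2$ and $\zeta=(T/\mathbb ER)Z-v$. Independence of $R$ and $Z$, together with (4), gives

$$
\mathbb E[\zeta v^\top]=0,\qquad \operatorname{Cov}(\zeta)=\Bigl(\frac{T}{(\mathbb ER)^2}-1\Bigr)I\preceq\frac{I}{2T-1}.
$$

Since $\zeta$ is a centered function of $v$, it is uncorrelated with every variable that is jointly Gaussian with $v$.

Each linear combination of features has the form $\ell+a^\top\zeta$, where $\ell=a^\top v+b^\top\varphi$ ranges over all linear forms in $(Y,\varphi)$. We have $\operatorname{Var}(\ell)\ge\gamma\|a\|_2^2$. Therefore

$$
\operatorname{Var}(a^\top\zeta)\le\delta\operatorname{Var}(\ell),\qquad\delta=\frac1{(2T-1)\gamma}.
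$$

Taking $\ell$ to be the shared value and rescaling optimally gives $\varepsilon\le\delta/(1+\delta)$.

Now restrict the earlier window's combinations to the hyperplane where $\ell$ is uncorrelated with the shared value. That value is the first canonical variable of the unencoded vectors. Hence $\ell$ has correlation at most $\sigma_*$ with every linear form $\ell'$ of the later window. Consider two unit-variance combinations whose linear parts have variances $x,x'\ge1/(1+\delta)$. By Cauchy–Schwarz, their covariance is at most

$$
\sigma_*\sqrt{xx'}+\sqrt{(1-x)(1-x')}\le\sqrt{\bigl(1-(1-\sigma_*)x\bigr)\bigl(1-(1-\sigma_*)x'\bigr)}\le1-\frac{1-\sigma_*}{1+\delta}.
$$

The min–max principle gives $1-\sigma_2\ge(1-\sigma_*)/(1+\delta)$. Proposition 2 then yields the bound $2\delta/(1-\sigma_*)$. ∎

This attack estimates the target itself, including the part removed by the secret centering model. For a Gaussian first-order autoregression without centering, $\sigma_*=0$. At $T=32$, the limiting squared correlation with the target then exceeds $0.96$.

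## 6 Conclusion

Encodings that are individually uniform can jointly determine their key. With consistent stride-one windows, Stitch recovers Decoy's whitening and rotation up to sign from $T+4$ encodings. At stride $s\le T-2$, only $s^2+1$ parameters of an unrestricted key survive, and our sample count is optimal for short strides. A privacy analysis of windowed data must therefore require its alternative target sets to be windows of a series.

Three questions remain open. We have not determined the threshold for long strides. We do not bound the numerical conditioning of the exact attacks. We also have not measured $\varepsilon$ and $\sigma_2$ on the datasets of [1], so we make no claim about the error attained there.

## Ethical Considerations

This work analyzes a published research design and uses no personal data. Data owners can apply the attacks to their own encodings before releasing them.

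## A Rank of Shifted Samples

*Proof of Lemma 1.* By passing to a basis, assume that $P_1,\ldots,P_N$ are linearly independent over $\mathbb R$. Work in the field of rational functions in the entries of a two-sided sequence. The shift is an automorphism of this field. It fixes only the constants, because each rational function involves finitely many variables.

Let $P^{(i)}$ be the row $(P_1,\ldots,P_N)$ shifted $i$ times. Suppose $P^{(0)},\ldots,P^{(N-1)}$ are dependent over the field. Take the first $P^{(n)}$ that lies in the span $U$ of its predecessors. The shift maps $U$ into itself and preserves dimension, so it maps $U$ onto itself. Since $\dim U<N$, the annihilator of $U$ is nonzero and shift-invariant.

Choose a nonzero vector $v$ of minimal support in the annihilator, scaled to have an entry equal to one. The shift of $v$ minus $v$ lies in the annihilator and has smaller support, so it is zero. Thus $v$ has constant entries and $\sum_jv_jP_j=0$, a contradiction.

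The determinant of the $N$ shifted rows is therefore a nonzero polynomial, and it vanishes only on a null set. ∎

## B General Position of the Window Dependencies

The difficulty in Lemma 2 is that $K_0$ and $K_1$ depend on the whole series through large determinants. We avoid these determinants by perturbing the dependencies freely and showing that they still come from a series.

*Proof of Lemma 2.* Consider one run and number its windows $0,\ldots,m$, so that $H_{i,t}=u_{is+t}$ for $0\le i<m$.

In any square submatrix, the bottom-right entry is a variable that occurs nowhere else in that submatrix. Its coefficient in the determinant is a smaller minor. By induction, every minor is a nonzero polynomial. This proves the first part.

For the second part, let $m=T+s+2$. The dimension is at most $(s+2)^2-1$, since the product of two basis vectors of $K$ occurs twice. Where the first part holds, the kernels have bases that are rational in $u$. It is therefore enough to find one series that satisfies the first part and attains this dimension.

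**A basis of dependencies.** Start from a generic series. Let $\mathcal W$ be the $(m+1)\times T$ matrix of its windows. Its left kernel $\mathcal L$ has dimension $s+3$, and

$$
K_0=\{a:(a,0)\in\mathcal L\},\qquad K_1=\{b:(0,b)\in\mathcal L\}.
$$

No nonzero vector of $K$ vanishes at two positions. We can therefore choose a basis $f,g$ of $K$ with $f_{m-1}=g_0=0$, and then $f_0$ and $g_{m-1}$ are nonzero.

The vectors $(f,0),(g,0),(0,f),(0,g)$ lie in $\mathcal L$. A dependency among them gives $(a,0)=(0,b)$ with $a,b\in K$. Then $a=(0,w)$ and $b=(w,0)$ for some $w\in\mathbb R^{m-1}$. This $w$ annihilates the $(m-1)\times(T+2s)$ matrix with entries $u_{is+t}$. Since $m-1\le T+2s$, the minor argument shows that this matrix has full row rank. Hence $w=0$, and the four vectors are independent.

Complete them to a basis of $\mathcal L$ with vectors $e^1,\ldots,e^{s-1}$. By subtracting multiples of $(f,0)$ and $(0,g)$, arrange that each $e^j$ vanishes at positions $0$ and $m$.

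**Every small perturbation comes from a series.** Perturb $f$, $g$, and the $e^j$, keeping their prescribed zero entries. Let $\widetilde{\mathcal L}$ be the span of the resulting $s+3$ vectors. Choose a matrix $\widetilde{\mathcal W}$ near $\mathcal W$ with left kernel $\widetilde{\mathcal L}$, and call its rows $\widetilde W_i$.

The $m\times2T$ matrix with rows $(\widetilde W_i,\widetilde W_{i+1})$ is annihilated by the perturbed $f$ and $g$. Its rank is thus at most $m-2=T+s$. It is also at least $T+s$, which is the rank before perturbation. Its right kernel therefore has dimension $c$ and varies continuously. So there are $c\times T$ matrices $(\widetilde E,\widetilde E')$ near $(E,E')$ with

$$
\widetilde E\,\widetilde W_i=\widetilde E'\,\widetilde W_{i+1}\qquad(0\le i<m).
$$

Consider the map $(C,D)\mapsto(CED,CE'D)$ on $GL(c)\times GL(T)$. Its derivative at the identity is

$$
(\dot C,\dot D)\mapsto(\dot CE+E\dot D,\;\dot CE'+E'\dot D).
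$$

For an element of its kernel, $E\dot DW-E'\dot DW'=-\dot C(EW-E'W')$. Thus $\dot D\in\mathcal S$, and $\dot D$ determines $\dot C$ because $E$ is onto. By Proposition 1, the derivative has rank at least $c^2+T^2-s^2=2cT$. This is the dimension of the target, so the map is a submersion at the identity.

It follows that $(\widetilde E,\widetilde E')=(CED,CE'D)$ for some $C,D$ near the identity. The vectors $D\widetilde W_i$ then satisfy $ED\widetilde W_i=E'D\widetilde W_{i+1}$, so they are the windows of a series. This series has dependency space $\widetilde{\mathcal L}$. It is close to the original series and so still satisfies the first part of the lemma.

**Rank of the products.** We may now choose the unconstrained entries of $f$, $g$, and $e=(e^1,\ldots,e^{s-1})$ generically in an open set. Set $f_{-1}=g_m=0$. The prescribed zeros show that $K_0$ and $K_1$ have basis matrices with rows

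$$
\kappa_i=(f_i,\;g_i,\;f_{i-1},\;e_i),\qquad\lambda_i=(f_i,\;g_i,\;g_{i+1},\;e_{i+1}).
$$

For $1\le i\le m-2$, these rows involve none of the prescribed zeros. The entries of $\kappa_i\lambda_i^\top$ are $(s+2)^2-1$ distinct monomials in the sequence $(f_i,g_i,e_i)$, with only $f_ig_i$ repeated. Because the stride is short,

$$
m-2=T+s\ge(s+2)^2-1 .
$$

By Lemma 1, these monomials have linearly independent evaluations on rows $1,\ldots,m-2$ for almost every choice. The entrywise products thus span a space of dimension $(s+2)^2-1$. ∎
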